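# When to stop Lloyd's algorithm: a square-root law without clusterability

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang and Monteleoni (2016) showed that a small centroid movement certifies the convergence of Lloyd's algorithm when the current solution is well separated, and that otherwise a large jump may follow. They asked whether early stopping can be made to work for all solutions.

We answer this question for random scalar data. Take $n$ samples from any density bounded above and below on an interval, and any fixed number of clusters. After an iteration in which the centroids move by at most $\delta$, their expected remaining displacement is $O(\delta\sqrt n+\log n/\sqrt n)$. A tolerance is safe for all such densities if and only if it is $o(n^{-1/2})$. A similar bound holds for arbitrary scalar datasets under Gaussian perturbation, with no dependence on the number of clusters. We deduce that Lloyd's algorithm terminates in $O(\sqrt n\log^2 n)$ expected iterations, which is tight up to the logarithmic factor. Finally, we show that the square-root law fails in the plane, where a jump can follow movements of size $n^{-3/4+\omega}$ for any $\omega>0$.

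## 1 Introduction

Lloyd's algorithm is usually stopped once an iteration changes little. This practice rests on a prediction: the iterations that were skipped would also have changed little. Tang and Monteleoni [18] justified the prediction under center separability. They also constructed an instance where it fails, observed such failures on poorly clusterable data, and left open whether some stopping strategy works without clusterability.

Their bad instance places points almost exactly on a Voronoi boundary, so one may hope that randomness in the data rules it out. The difficulty is that the algorithm chooses where to slow down after seeing the data, possibly over thousands of iterations. Slow regions with an exit exist even for random data. One has to show that the run rarely becomes *very* slow in such a region and then escapes.

We show this on the line, the setting of scalar quantization, without assuming anything about the fixed points of the algorithm.

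## 2 Preliminaries

Our dataset is $X=(x_1,\dots,x_n)$, and $k\ge2$ is the number of clusters.

**Mappings** For centroids $C=(c_1,\dots,c_k)$, let $V_r(C)$ be the Voronoi cell of $c_r$. Lloyd's update $L(C)$ moves $c_r$ to the mean of the data in $V_r(C)$, and leaves it in place if there are none. We write $\|C-C'\|=\max_r\|c_r-c'_r\|$.

Until Section 6, data and centroids lie in $(0,1)$ and $c_1<\dots<c_k$. Thus $V_r=(\theta_{r-1},\theta_r]$, where $\theta_r=(c_r+c_{r+1})/2$, $\theta_0=0$ and $\theta_k=1$. Inequalities between vectors are coordinatewise.

**Algorithm-related notation** The run is $C_t=L(C_{t-1})$, with coordinates $c_{t,r}$. Its movement is $\delta^t=\|C_t-C_{t-1}\|$, and it terminates at $T=\min\{t:\delta^t=0\}$. We measure what is missed by stopping at time $\tau$ with
$$R(\tau)=\max_{t,t'\ge\tau}\|C_t-C_{t'}\|.$$

**K-means cost** Let $\phi(C)=\sum_i\min_r\|x_i-c_r\|^2$, and let $n_r$ count the data in $V_r(C_t)$. Expanding squares about the cell means gives, for every $C$,
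$$\phi(C_t)-\phi(C_{t+1})\ge\sum_r n_r\|c_{t+1,r}-c_{t,r}\|^2,\qquad \phi(C)-\phi(C_t)\le n\|C-C_{t+1}\|^2. \tag{1}$$
No clustering repeats before termination, so $T\le(n+1)^k$ on the line.

**Stopping criteria** We consider the three types of criteria compared in [18], tested from iteration $k+2$ onward.

- $TH(\delta)$ stops when $\delta^t\le\delta$. We call this time $\tau(\delta)$.
- $RA(\beta)$ stops when at most $\beta n$ points are reassigned.
- $KM(\beta)$ stops when the relative decrease of $\phi$ is at most $\beta$.

**Our goal and data model**

**Definition 1.** A density on a cube is *$\rho$-regular* if its values lie in $[1/\rho,\rho]$. A seeding is *$m_0$-light* if it returns $k$ distinct points using only $x_1,\dots,x_{m_0}$ and its own randomness.

No smoothness is required. For i.i.d. data, light seedings include fixed seeds, uniformly sampled seeds, and the sampling and Single-Linkage heuristic of [18].

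**Definition 2.** A sequence of criteria, indexed by $n$, is *safe* if for all $k,\rho,m_0$ its stopping time satisfies $\mathbb E R(\tau)\to0$. The convergence must be uniform over i.i.d. samples from $\rho$-regular densities and over $m_0$-light seedings.

We put $\ell=(\log n)/n$ and assume $n$ is large. Unless stated otherwise, $K,K_i$ are large constants and $\kappa,\kappa_i$ are small ones, depending only on $k,\rho,m_0$. The value of $K$ may change from line to line.

### 2.1 Related work

Convergence to a ground truth is known under separation assumptions [9, 2, 10, 18]. Without them, one can bound the time until an iteration makes little progress [16, 14], but this does not control later iterations. For the population algorithm, convergence is known under log-concavity on the line [8] and for subanalytic densities [15].

Exact termination can take exponential time in the plane [20]. The smoothed complexity is polynomial [11, 1], with a factor $n^{34}$ in the general bound of [1]. On the line, $\Omega(n)$ iterations may be needed for $k=2$ [7], and $O(n)$ suffice for $k<5$ [5]. Duda, Hart and Stork [6] remark that in practice the number of iterations is far below the sample size. We know of no published proof of a sublinear bound that holds uniformly over densities without separation or nondegeneracy assumptions.

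We borrow three ideas. Order preservation plays the role of Middleton's no-passing rule for pinned interfaces [12]. Section 4 compares datasets through convex transformations, as in van Zwet [19]. Lemma 5 is a discrete form of the sign-change argument for tridiagonal systems [17].

### 2.2 Our contributions

Sections 3 and 6.1 determine exactly which tolerances are safe on the line:

| Criterion | Safe if and only if |
|---|---|
| $TH(\delta)$ | $\delta=o(n^{-1/2})$ |
| $RA(\beta)$ | $\beta=o(n^{-1/2})$ |
| $KM(\beta)$ | $\beta=o(n^{-1})$ |

Section 4 gives an explicit criterion for perturbed worst-case data, valid for every $k$. Section 5 turns these results into the bound $\mathbb ET=O(\sqrt n\log^2n)$.

The proofs place the run between two other runs, on datasets biased slightly to the left and to the right. A quiet iterate of our run is a barrier for both, so the rest of our run lies between their final outputs. If the bias is $o(n^{-1/2})$, the three datasets are statistically indistinguishable. The two outputs are then ordered and have almost the same mean, so they are close.

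These positive results are one-dimensional. Section 6.2 shows that the table is false in the plane, already for $k=2$. We do not determine the safe tolerances in higher dimensions.

## 3 Analysis of early stopping

**Order** For an interval $I$ and a default point $c\in I$, let $m(I)$ be the mean of the data in $I$, or $c$ if there are none. We write $(a,b]\le(a',b']$ if $a\le a'$ and $b\le b'$.

**Lemma 1.** *Let $I\le I'$ have defaults $c,c'$. Then $m(I)\le m(I')$, unless both intervals are empty of data and $c>c'$. In particular, $L$ preserves order.*

*Proof.* Deleting leftmost points or adding rightmost points cannot decrease a mean. This covers the case where both intervals contain data. If only $I'$ does, its data lie to the right of $I$. If only $I$ does, its data lie to the left of $I'$. □

**Lemma 2.** *Let $L^\pm$ be order-preserving maps with eventually constant orbits $C_t^\pm$ and limits $C^\pm_\infty$. Suppose that at some time $s$,*

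1. $C_s^-\le C_s\le C_s^+$;
2. $L^-(C_t)\le C_{t+1}\le L^+(C_t)$ *for all* $t\ge s$;
3. $L^-(C_s)\le C_s\le L^+(C_s)$.

*Then $C_\infty^-\le C_t\le C_\infty^+$ for all $t\ge s$.*

*Proof.* If $C_t^+\ge C_s$, then $C_{t+1}^+\ge L^+(C_s)\ge C_s$. Hence $C_s\le C^+_\infty$. If $C_t\le C_\infty^+$ and $t\ge s$, then $C_{t+1}\le L^+(C_t)\le L^+(C^+_\infty)=C_\infty^+$. The lower bound is symmetric. □

**Regularity of the sample** Let the points be independent with average law $P$, where $P$ has a $\rho$-regular density. Let $P_n$ be their empirical measure. Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and approximate other intervals from inside and outside. This gives an event $\mathcal E$, of probability at least $1-n^{-k-1}$, on which
$$|P_n(I)-P(I)|\le K\big(\sqrt{|I|\ell}+\ell\big)\quad\text{for all intervals }I. \tag{2}$$

**Lemma 3.** *Let $\kappa=1/(16\rho^2)$ and $\gamma=(\kappa/2)^k/k$. On $\mathcal E$:*

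*(a) If $|I|\ge K_0\ell$, then $|I|/(2\rho)\le P_n(I)\le2\rho|I|$, and $m(I)$ is at distance at least $\kappa|I|$ from both ends of $I$.*

*(b) If the endpoints of $I$ and $I'$ differ by at most $e$, then $|m(I)-m(I')|\le K(e+\ell)$.*

*(c) For any seeds and all $t\ge k$, the cells of $C_t$ have length at least $\gamma$, and the centroids of $C_{t+1}$ are at least $\kappa\gamma$ apart.*

*Proof.* (a) By (2), the mass bounds hold for $I$ and for both its halves. Each half therefore holds at least a $1/(8\rho^2)$ fraction of the data in $I$.

(b) This is trivial if $|I|\le4e+2K_0\ell$. Otherwise $P_n(I')\ge|I|/(4\rho)$, and
$$m(I')-m(I)=\frac1{P_n(I')}\int(x-m(I))(1_{I'}-1_I)\,dP_n .$$
The integrand is bounded by $2|I|$ and supported on a set of mass at most $K(e+\ell)$.

(c) Suppose $|V_r|\ge\gamma$. By (a), after the update the $r$-th centroid is at least $\kappa|V_r|$ from its neighbors. So the new cells with indices $r-1,r,r+1$ have length at least $\kappa|V_r|/2$. Apply this $k$ times, starting from a cell of $C_{t-k}$ of length at least $1/k$. The last claim follows from (a). □

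**Biasing the sample** Now let $X$ be i.i.d. with $\rho$-regular density $p$ and mean $\mu\ge1/(2\rho)$. Let $Q$ have density $xp(x)/\mu$. We obtain $X^+$ by replacing each $x_i$ with $i>m_0$, independently with probability $\eta$, by a fresh draw from $Q$. We define $X^-$ in the same way, using the density proportional to $(1-x)p(x)$. Let $L^\pm$ be Lloyd's update on $X^\pm$.

**Lemma 4** (main lemma)**.** *Let $\ell\le\eta\le n^{-1/3}$. With probability at least $1-Kn^{-k-1}$, for all $e\ge0$, all $C'\ge C-e$ and all $r$,*
$$L^+(C')_r\ge L(C)_r+\kappa_1\eta|V_r(C)|^2-K_1\big(e+\sqrt{\eta\ell}\big).$$
*The reflected statement holds for $L^-$.*

*Proof.* Apply the argument for (2) to the removed points and to the inserted points. With the stated probability, $\mathcal E$ holds and every interval satisfies
$$\big|(P_n^+-P_n)(I)-\eta(Q-P)(I)\big|\le K\big(\sqrt{\eta|I|\ell}+\ell\big). \tag{3}$$
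We use the following consequence of Fubini's theorem. If a signed measure $D$ is bounded by $B$ on all subintervals of $I$, and $m\in I$, then $|\int_I(x-m)\,dD|\le2|I|B$.

Take $|I|\ge K\ell$ and $m=m(I)$, so that $\int_I(x-m)\,dP_n=0$. By (2), $|\int_I(x-m)\,dP|\le K|I|\sqrt\ell$. Hence
$$\int_I(x-m)\,dQ=\frac1\mu\int_I(x-m)^2dP+\frac m\mu\int_I(x-m)\,dP\ge\frac{|I|^3}{12\rho}-K|I|\sqrt\ell .$$
Together with (3), these estimates give
$$\int_I(x-m)\,dP_n^+\ge\frac{\eta|I|^3}{12\rho}-K|I|\sqrt{\eta\ell}.$$
By (2) and (3), $P_n^+(I)$ is within constant factors of $|I|$. So the mean of $X^+$ in $I$ satisfies
$$m^+(I)\ge m(I)+\kappa_1\eta|I|^2-K\sqrt{\eta\ell}. \tag{4}$$
For $|I|<K\ell$, inequality (4) holds because both means lie in $I$.

Let $C''$ be the coordinatewise minimum of $C$ and $C'$. Then $\|C''-C\|\le e$, and $L^+(C')\ge L^+(C'')$ by Lemma 1. Apply (4) to $V_r(C'')$, whose squared length is at least $|V_r(C)|^2-4e$, and then apply Lemma 3(b). □

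**Theorem 1.** *Let $X$ be an i.i.d. sample from a $\rho$-regular density on $(0,1)$, with an $m_0$-light seeding. For every $\delta\ge0$,*
$$\mathbb E\,R(\tau(\delta))\le K\sqrt n\,(\delta+\ell).$$

*Proof.* Since $R(\tau(\delta))$ is nondecreasing in $\delta$ and at most $1$, we may assume $\ell\le\delta\le n^{-1/2}$. Set $\eta=\Lambda\delta$ for a large constant $\Lambda$, so that $\sqrt{\eta\ell}\le\sqrt\Lambda\,\delta$. Run the algorithm on $X$, $X^+$ and $X^-$ from their common seeds. We work on the event where $\mathcal E$ and both statements of Lemma 4 hold.

Let $e_t\ge0$ be the least number with $C_t^+\ge C_t-e_t$. Then $e_0=0$ and $e_{t+1}\le K_1(e_t+\sqrt{\eta\ell})$, so $e_k\le K_2\sqrt\Lambda\,\delta$. Choose $\Lambda$ such that
$$\kappa_1\gamma^2\Lambda-K_1(K_2+1)\sqrt\Lambda\ge1 .$$
Lemmas 3(c) and 4 then give $e_t=0$ for $t\ge k+1$, and $L^+(C_t)\ge C_{t+1}+\delta$ for $t\ge k$.

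At $s=\tau(\delta)-1$ we have $C_{s+1}\ge C_s-\delta$, so $L^+(C_s)\ge C_s$. The reflected inequalities hold for $L^-$. Lemma 2 yields
$$R(\tau(\delta))\le\sum_r\big(c^+_{\infty,r}-c^-_{\infty,r}\big). \tag{5}$$

The density of each biased point relative to $P$ is within $2\rho\eta$ of $1$. The $\chi^2$-divergence of the law of $X^\pm$ from that of $X$ is therefore at most
$$(1+4\rho^2\eta^2)^n-1\le Kn\delta^2.$$
In all three runs, the final $r$-th centroid is the same $[0,1]$-valued function of the dataset and the seeding's randomness. By Cauchy–Schwarz, its three expectations differ by at most $K\sqrt n\,\delta$. Take expectations in (5); the exceptional event contributes $O(n^{-k-1})$. □

**Corollary 1.** *On the line, $TH(o(n^{-1/2}))$, $RA(o(n^{-1/2}))$ and $KM(o(n^{-1}))$ are safe. After they stop, the expected remaining decrease in cost is $o(n)$.*

*Proof.* On $\mathcal E$, every cell of $C_t$ with $t\ge k$ holds at least $n/K$ points. So $RA(\beta)$ stops only when $\delta^t\le K\beta$. By (1) and $\phi\le n$, $KM(\beta)$ stops only when $\delta^t\le K\sqrt\beta$. Finally, $\phi$ is $2n$-Lipschitz. □

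**Remark:** The results also cover k-means++ seeding. On $\mathcal E$, any $k$ centroids have cost at least $n/K$, so each sequence of seed indices has probability at most $Kn^{-k}$. On this event, expectations of nonnegative quantities are thus at most $K$ times their values under uniform seeding.

## 4 A criterion for perturbed data with many clusters

The constant in Theorem 1 depends on $k$ and on a lower bound for the density. When the noise is smooth, an exact comparison removes both dependences.

Let $x_1,\dots,x_n$ be independent points of $(0,1)$, not necessarily identically distributed. Suppose $\operatorname{logit}x_i=\log\frac{x_i}{1-x_i}$ has an absolutely continuous density $f_i$, and put
$$J=\frac1n\sum_i\int (f_i')^2/f_i.$$

Our main example is the *smoothed model*. An adversary picks $a_i\in[0,1]$, and $x_i$ is drawn from $N(a_i,\sigma^2)$ conditioned on $(0,1)$. Here $f_i'/f_i=1-2x-x(1-x)(x-a_i)/\sigma^2$ and $\mathbb E(x_i-a_i)^2\le\sigma^2$, so $\sqrt J\le1+1/(4\sigma)$.

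**Theorem 2.** *Let the seeds be fixed in advance, or be data points whose indices are independent of $X$. For $0<\epsilon\le1/40$, let $\tau$ be the first iteration with*
$$\delta^\tau\le\epsilon\min_{r\ne r'}|c_{\tau,r}-c_{\tau,r'}|^2 .$$
*Then for all $n$ and $k$, and every $r\in[k]$,*
$$\mathbb E\max_{t,t'\ge\tau}|c_{t,r}-c_{t',r}|\le8\epsilon\big(\sqrt{nJ}+\tfrac12\big).$$

*Proof.* Let $s=8\epsilon\le1/5$ and
$$h(x)=\frac{x}{x+(1-x)e^s}.$$
Then $\operatorname{logit}h(x)=\operatorname{logit}x-s$, so $0\le x-h(x)\le s/4$. Differentiation gives $0<h'\le e^s$ and $h''\ge2se^{-2s}$.

Let $L^+=h^{-1}\circ L_{h(X)}\circ h$, where $L_{h(X)}$ is Lloyd's update on the dataset $h(X)$. This map preserves order. Its cell boundaries are
$$\theta_r^+(C)=h^{-1}\Big(\frac{h(c_r)+h(c_{r+1})}2\Big)\ge\theta_r(C)+\frac{se^{-3s}}4(c_{r+1}-c_r)^2\ge\theta_r(C)+\epsilon(c_{r+1}-c_r)^2 .$$
On a nonempty cell it returns $h^{-1}$ of the mean of $h(x)$. By Jensen's inequality, this is at least the ordinary mean. Lemma 1 therefore gives $L^+\ge L$ everywhere, and the orbit $C_t^+$ of $C_0$ dominates $C_t$.

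At the stopping time,
$$\theta_r^+(C_\tau)\ge\theta_r(C_\tau)+\delta^\tau\ge\theta_r(C_{\tau-1}).$$
If $V_r(C_{\tau-1})$ is empty, then $c_{\tau,r}=c_{\tau-1,r}$. So Lemma 1 gives $L^+(C_\tau)\ge L(C_{\tau-1})=C_\tau$.

Using $h^{-1}(x)=1-h(1-x)$ in place of $h$ gives a map $L^-$ with the reflected properties. By Lemma 2, $C_\infty^-\le C_t\le C_\infty^+$ for all $t\ge\tau$.

Let $F(X)$ be the final $r$-th centroid of the algorithm on $X$. The seeds it uses on $h(X)$ are at least $h(C_0)$. Hence $h(c^+_{\infty,r})\le F(h(X))$, and $c^+_{\infty,r}\le F(h(X))+s/4$.

In logit coordinates, $h(X)$ is a translate of $X$. With $f=\prod_if_i$, the total variation distance between their laws is at most
$$\frac s2\int\Big|\sum_i\partial_if\Big|\le\frac s2\sqrt{nJ},$$
because the scores $f_i'/f_i$ are independent and centered. Thus $\mathbb Ec^+_{\infty,r}\le\mathbb EF(X)+\frac s2\sqrt{nJ}+\frac s4$. Subtract the reflected bound for $c^-_{\infty,r}$. □

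## 5 The number of iterations

**Theorem 3.** *In the setting of Theorem 1, $\mathbb ET\le K\sqrt n\log^2n$. The same holds in the smoothed model with the seeds of Theorem 2, where $K$ depends on $k$ and $\sigma$.*

Proof idea: once the movement drops to $\delta$, the expected remaining range is $O(\delta\sqrt n)$. Crossing it at speed $\delta$ takes $O(\sqrt n)$ iterations. We must rule out a run that oscillates within this range. We show that the leftmost centroid cannot oscillate, and that it controls all the others.

**Lemma 5.** *On $\mathcal E$, the sequence $(c_{t,1})_{t\ge k}$ consists of at most $k$ monotone pieces. Its total variation after any time $\tau\ge k$ is therefore at most $kR(\tau)$.*

*Proof.* The cells are nonempty from time $k$ on. If a centroid moves right, Lemma 1 shows that a boundary of its cell has just moved right. If a boundary moves right, so did one of its two adjacent centroids. The same holds for moves to the left.

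Place centroid $r$ at position $r$ and boundary $r$ at position $r+\frac12$. Every move can now be traced back to the step $C_k\to C_{k+1}$ through moves of the same sign, changing position by $\pm\frac12$ at each stage. Two such paths of opposite signs cannot meet, so they keep their order.

Suppose centroid 1 moves with alternating signs at times $t_1<\dots<t_N$. At time $t_i$ the $i$-th path is at position $1$, so the $(i+1)$-st path is strictly to its right. The $N$ paths therefore end at strictly increasing positions in $[k]$, and $N\le k$. □

**Lemma 6.** *On $\mathcal E$, for all $t,t'\ge k$,*
$$\|C_t-C_{t'}\|\le K_3\Big(\max_{0\le i<k}|c_{t+i,1}-c_{t'+i,1}|+\ell\Big).$$

*Proof.* Let $(a,b]$ and $(a',b']$ have length at least $\gamma$, with $b\le b'$. By Lemma 3(a),
$$m((a,b'])-m((a,b])\ge\kappa\gamma P_n((b,b'])\ge(b'-b)/K-K\ell.$$
Changing the left endpoint by Lemma 3(b), we get
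$$|b-b'|\le K\big(|m((a,b])-m((a',b'])|+|a-a'|+\ell\big).$$
Put $d_r(i)=|c_{t+i,r}-c_{t'+i,r}|$ and $d_0(i)=0$. Apply the last inequality to the $r$-th cells of $C_{t+i}$ and $C_{t'+i}$, and use $c_{r+1}=2\theta_r-c_r$. This gives
$$d_{r+1}(i)\le K\big(d_r(i+1)+d_r(i)+d_{r-1}(i)+\ell\big).$$
Induction on $r$ gives the stated bound on $d_r(i)$ for all $i\le k-r$. □

*Proof of Theorem 3.* In both settings,
$$\mathbb ER(\tau(\delta))\le K\delta\sqrt n\qquad\text{for }\delta\ge\ell. \tag{6}$$
In the smoothed model this follows from Theorem 2 with $\epsilon=\delta/(\kappa\gamma)^2$ and from Lemma 3(c), which applies with $\rho$ depending on $\sigma$. If this $\epsilon$ exceeds $1/40$, then (6) is trivial.

The complement of $\mathcal E$ contributes $O(1)$ to $\mathbb ET$, so we work on $\mathcal E$. Put $\delta_0=4K_3\ell$.

*Before $\tau(\delta_0)$.* Fix $\delta=2^j\delta_0$ with $j\ge1$, and consider the iterations $t\ge k+2$ with $\delta/2<\delta^t\le\delta$. All of them have $t\ge\tau(\delta)$. By Lemma 6, centroid 1 moves by at least $\delta/(4K_3)$ in one of the iterations $t,\dots,t+k-1$. By Lemma 5, the number of such $t$ is at most
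$$1+4K_3k^2R(\tau(\delta))/\delta.$$
Its expectation is $O(\sqrt n)$ by (6), and there are $O(\log n)$ values of $j$.

*After $\tau(\delta_0)$.* Cut time greedily into blocks in which centroid 1 has total variation at most $\ell$. There are at most $1+kR(\tau(\delta_0))/\ell$ blocks, which is $O(\sqrt n)$ in expectation.

Discard the last $k+1$ iterations of a block. By Lemma 6, the remaining iterates and their successors are within $2K_3\ell$ of each other. By (1), the cost falls by at most $Kn\ell^2$ over these iterations.

Now consider an iteration that changes the clustering. The leftmost cluster that changes does so only at its right end. By Lemma 3, its mean moves by at least $\kappa\gamma/n$, and it has at least $n/K$ points. By (1), the cost falls by at least $1/(Kn)$. Each block therefore contains $O(n^2\ell^2)=O(\log^2n)$ such iterations. □

## 6 Bad instances

### 6.1 The square root is necessary

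**Proposition 1.** *There are a regular density on an interval and a constant $\kappa_2>0$ with the following property. Take $k=2$ and uniformly sampled seeds. For every $\epsilon>0$, with probability bounded away from zero as $n\to\infty$, all iterations $2\le t\le\sqrt n$ satisfy*
$$\delta^t\le\epsilon/\sqrt n\qquad\text{and}\qquad\phi(C_t)-\phi(C_T)\ge\kappa_2n .$$

*Proof.* For a boundary $\theta$, let $m_1(\theta),m_2(\theta)$ be the population means on its two sides. The next boundary is $B(\theta)=(m_1+m_2)/2$. For the scaled Student $t_2$ density $p_*(x)=\frac12(1+x^2)^{-3/2}$, integration gives $m_{1,2}=\theta\mp\sqrt{1+\theta^2}$. So $B(\theta)=\theta$, a known property of this law [13].

We work on $[-5,5]$. Let $p=p_*$ on $[-1,1]$, and $p=2p_*(1)$ on a short interval to the right of $1$. Complete $p$ to a regular density in which both tails $\{\pm x>1\}$ have the same mass and mean as under $p_*$. Then $B(\theta)=\theta$ on $[-1,1]$.

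The derivative $B'$ is $p$ times a continuous function, so $B'(1+)=2$. Fix $b>0$ with $\frac32\le B'\le3$ on $(1,1+b)$. The population cost $W(\theta)$ of the split satisfies $W'=-2p\,(m_2-m_1)(B-\theta)$. Thus $W$ is constant on $[-1,1]$ and strictly decreasing on $[1,1+b]$.

Let $B_n$ be the empirical version of $B$. By Donsker's theorem and the delta method, $\sqrt n(B_n-B)$ converges in law, uniformly on $[-1,1+b]$, to a continuous centered Gaussian process. Its covariance is that of the functions
$$g_\theta(x)=\frac{(x-m_1)1_{x\le\theta}}{2P(x\le\theta)}+\frac{(x-m_2)1_{x>\theta}}{2P(x>\theta)}.$$
Its Cameron–Martin space contains
$$\theta\mapsto\operatorname{Cov}(g_\theta(x),x)=\tfrac12\operatorname{Var}(x\mid x\le\theta)+\tfrac12\operatorname{Var}(x\mid x>\theta)>0.$$
Every uniform neighborhood of a Cameron–Martin function has positive probability [3, Theorem 3.6.1]. We may assume $\epsilon\le1$. So with probability bounded away from zero,
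$$0<\sqrt n\,(B_n-B)\le\epsilon/2\quad\text{on }[-1,1+b].$$
Conditioning on the two seeds does not affect the limit, so we may also require their midpoint to lie in $[-1,0]$.

On this event the boundary moves right, and it stays in $[-1,1]$ for $\sqrt n$ iterations. From iteration 2 on, both centroids move right, and their average movement is that of the boundary. This gives $\delta^t\le\epsilon/\sqrt n$.

The run cannot terminate before passing $1+b/4$. Its first boundary beyond that point is at most $B_n(1+b/4)<1+b$. Since empirical costs divided by $n$ converge uniformly to $W$, the cost falls by at least $n\big(W(1)-W(1+b/4)-o(1)\big)$. □

During this plateau, $O(\epsilon\sqrt n)$ points are reassigned per iteration by (2), and the relative decrease in cost is $O(\epsilon^2/n)$ by (1). So all three tolerances in Corollary 1 are sharp. The example also has $\mathbb ET=\Omega(\sqrt n)$.

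### 6.2 The square-root law fails in the plane

On the line, a bias to the right always pushes the run to the right. In the plane, a few iterations can reverse its effect. We use this to steer the run onto an unstable fixed point, although sampling noise displaces that point by about $n^{-1/2}$.

**Theorem 4.** *For every $\omega\in(0,1/4)$ there are $\rho,\kappa_3>0$ such that the following holds. For each large $n$ there are a $\rho$-regular density on a square and two fixed seeds for which, with probability $1-o(1)$, we have $\delta^t\le n^{-3/4+\omega}$ during $\kappa_3\log n$ consecutive iterations, and the cost later falls by at least $\kappa_3n$.*

*Proof.* We use coordinates $(z,h)\in[-3,3]^2$ and put $a(z)=(1,z)^\top$. A vector $y\in\mathbb R^2$ represents the line $h=\langle a(z),y\rangle$, and $H(y)$ is the region below it. Our density will give each of the halves $\{\pm h>0\}$ mass $\frac12$ and mean $(0,\pm1)$.

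**Linearization.** Move a small mass $dm$ at $(z,0)$ from the upper cell to the lower one. To first order, the lower centroid moves by $2\,dm\,(z,1)$ and the upper one by $2\,dm\,(-z,1)$. So their bisector changes by $2\,dm\,a(z)$. Define
$$G(y)=2\int a(z)\big(1_{H(y)}-1_{H(0)}\big)\,dP.$$

By the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1], with probability $1-o(1)$ every intersection $A$ of three half-planes satisfies
$$|P_n(A)-P(A)|\le K\big(\sqrt{P(A)\ell}+\ell\big).$$
Integrating over the third half-plane extends this bound to the first moments of the region between two lines. We work on this event.

The next bisector is a smooth function of the masses and first moments of the two cells. The region between the lines $y$ and $0$ has mass $O(|y|)$ and $h$-moment $O(|y|^2)$. Taylor's theorem shows that, for $|y_t|$ below a constant, successive bisectors satisfy
$$y_{t+1}=G(y_t)+\xi+O\big(|y_t|^2+\sqrt{|y_t|\ell}+\ell\big). \tag{7}$$
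Here $\xi=O(\sqrt\ell)$ is the sampling error at $y=0$, and does not depend on $t$. We also have $\delta^{t+2}\le K(|y_{t+1}-y_t|+\ell)$.

**Blocks.** Fix a small absolute constant $w$, and then a much smaller $\epsilon$, depending on $w$ and $\omega$. Start from background density $\epsilon$. It contributes $Ey$ to $G$, where $E=2\epsilon\int_{-3}^3aa^\top dz$.

A *block* of type $(z_0,\beta)$ is a region over $|z-z_0|\le\epsilon$ between two parallel lines, on which we add $\beta/(4\epsilon)$ to the density. Sweeping upward across it changes $G$ by $\beta a(z_0)$ times its vertical thickness. While the line runs inside this block and meets no other, $G$ is affine with Jacobian
$$J(z_0,\beta)=E+\frac\beta{2\epsilon}\int_{z_0-\epsilon}^{z_0+\epsilon}aa^\top dz=\beta\,a(z_0)a(z_0)^\top+O(\epsilon).$$

Let $(z_j,\beta_j)=(2,4),(0,1),(-1,2)$ for $j=1,2,3$. Write $a_j=a(z_j)$ and $J_j=J(z_j,\beta_j)$. Define $S_1=I$ and $S_{j+1}=I+J_jS_j$. At $\epsilon=0$,
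$$S_2=\begin{pmatrix}5&8\\8&17\end{pmatrix},\qquad S_3=\begin{pmatrix}6&8\\0&1\end{pmatrix},\qquad S_4=\begin{pmatrix}13&14\\-12&-13\end{pmatrix}.$$
The last matrix has the simple eigenvalue $-1$, with left eigenvector $(6,7)$. So for small $\epsilon$ there are a unit vector $u$ near $(6,7)/\sqrt{85}$ and a number $\lambda$ near $2$ with
$$u^\top S_4=\frac{u^\top}{1-\lambda}. \tag{8}$$

At $\epsilon=0$, the map from $(z_0,\beta)$ to the top eigendirection and eigenvalue of $J(z_0,\beta)$ is a local diffeomorphism. By the implicit function theorem, we can choose $(z_4,\beta_4)$ near $(7/6,72/85)$ so that $J_4=J(z_4,\beta_4)$ satisfies $J_4u=\lambda u$. The other eigenvalue $\lambda'\ge0$ of $J_4$ tends to $0$ with $\epsilon$. We require $\lambda'\le3^{-1/\omega}$, and put $a_4=a(z_4)$.

**The density.** Put $q=n^{-1/2}\log n$ and $\nu=n^{-1/4}$. Define a reference path by $\bar Y_0=(-4,0)$ and
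$$\bar Y_{t+1}=E\bar Y_t-(3-t,0)-w\beta_ta_t-2w\sum_{t<j\le3}\beta_ja_j-w_4\beta_4a_4\qquad(0\le t\le3),$$
where the term $w\beta_ta_t$ is omitted for $t=0$. We choose $w_4$ so that $\langle u,\bar Y_4\rangle=\nu\log n$. This equation is linear in $w_4$, and its solution tends to $w/6$ as $\epsilon\to0$ and $n\to\infty$. Thus $\bar Y_t=(t-4,0)+O(w)$. All $O(w)$ constants are absolute.

We place the following blocks.

- Three *drivers* of type $(0,2)$ and thickness $q/2$, centered at heights $-3.5q$, $-2.5q$ and $-1.5q$.
- For $j=1,2,3$, a *thin block* of type $(z_j,\beta_j)$ and thickness $2wq$, centered on the line $q\bar Y_j$.
- A *final block* of type $(z_4,\beta_4)$, between heights $-w_4q$ and $1/100$.

The remaining mass goes on two squares of side $\frac12$ near $(0,\pm1)$, chosen so that both halves have the required mass and mean. The density is $\rho$-regular, with $\rho$ independent of $n$. We use the seeds $(0,\pm1-4q)$, whose bisector is $q\bar Y_0$.

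Let $g(Y)=G(qY)/q$. Adding up the blocks between the lines $q\bar Y_t$ and $0$ shows that $g(\bar Y_t)=\bar Y_{t+1}$ for $t\le3$. For $j=1,2,3$, the map $g$ is affine with Jacobian $J_j$ on a ball of fixed radius about $\bar Y_j$. With $Y_t=y_t/q$ and $\zeta=\xi/q=o(1)$, equation (7) becomes
$$Y_{t+1}=g(Y_t)+\zeta+O\big(q|Y_t|^2+\nu\sqrt{1+|Y_t|}\big). \tag{9}$$

**The quiet phase.** Four applications of (9) give $Y_4=\bar Y_4+S_4\zeta+O(\nu)$. Let $Y^*=(I-J_4)^{-1}\zeta$, and write $Y_t-Y^*=\alpha_tu+v_tu^\perp$. By (8), the sampling error $\zeta$ cancels from $\alpha_4$:
$$\alpha_4=\nu\log n+O(\nu),\qquad v_4=O(w).$$

Suppose $0\le\alpha_t\le\frac1{10}$ and $v_t=O(w)$. Then the line lies above the drivers and the thin blocks. It runs inside the final block, because there $\langle a(z),u\rangle>0$, while $\langle a(z),u^\perp\rangle$ tends to $0$ with $\epsilon$. So $g(Y_t)=J_4Y_t$, and
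$$\alpha_{t+1}=\lambda\alpha_t+O(\nu),\qquad v_{t+1}=\lambda'v_t+O(\nu).$$
Hence $\alpha_{4+i}=(1+o(1))\lambda^i\nu\log n$ and $|v_{4+i}|\le(\lambda')^i|v_4|+O(\nu)$, until $\alpha$ exceeds $\frac1{10}$.

Let $i_0=\lceil\frac\omega4\log_3n\rceil$. For $i_0\le i\le2i_0$, both coordinates are $O(\nu n^{\omega/2}\log n)$. The corresponding centroid movements are $O(n^{-3/4+\omega/2}\log^2n)$, which gives the quiet iterations.

**The jump.** When $\alpha_t$ first exceeds $\frac1{10}$, we have $|v_t|\le\alpha_t/10$. Suppose this inequality holds and $\frac1{10}\le\alpha_t\le\kappa_4/q$, for a small constant $\kappa_4$. The line is then above the drivers and inside the final block. It may cross the thin blocks again, so $g(Y_t)=J_4Y_t+O(w)$.

This $O(w)$ term and the error in (9) total at most $\alpha_t/100$. Therefore
$$\tfrac32\alpha_t\le\alpha_{t+1}\le3\alpha_t,\qquad|v_{t+1}|\le\alpha_{t+1}/10.$$
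So $\alpha_t$ eventually exceeds $\kappa_4/q$. In that iteration the bisector moves by a constant, and hence so does a centroid. Both cells hold at least $n/3$ points, so by (1) the cost falls by $\Omega(n)$. □

## 7 Future work

Theorem 4 rules out tolerances $n^{-c}$ with $c<3/4$ in the plane. We do not know whether some $c<1$ is safe. The construction varies its density at a scale close to $n^{-1/2}$, so the square-root law may still hold in every dimension under a fixed Gaussian perturbation. It is also open whether Theorem 3 extends beyond the line, and whether its constant can be made polynomial in $k$ and $1/\sigma$.

## References

[1] D. Arthur, B. Manthey, H. Röglin. Smoothed analysis of the k-means method. *J. ACM*, 2011.

[2] P. Awasthi, O. Sheffet. Improved spectral-norm bounds for clustering. *APPROX-RANDOM*, 2012.

[3] V. Bogachev. *Gaussian Measures*. AMS, 1998.

[4] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.

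[5] S. Dasgupta. How fast is k-means? *COLT*, 2003.

[6] R. Duda, P. Hart, D. Stork. *Pattern Classification*, 2nd edition. Wiley, 2001.

[7] S. Har-Peled, B. Sadri. How fast is the k-means method? *Algorithmica*, 2005.

[8] J. Kieffer. Exponential rate of convergence for Lloyd's method I. *IEEE Trans. Inf. Theory*, 1982.

[9] A. Kumar, R. Kannan. Clustering with spectral norm and the k-means algorithm. *FOCS*, 2010.

[10] Y. Lu, H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

[11] B. Manthey, H. Röglin. Improved smoothed analysis of the k-means method. *SODA*, 2009.

[12] A. Middleton. Asymptotic uniqueness of the sliding state for charge-density waves. *Phys. Rev. Lett.*, 1992.

[13] V. Nevzorov, N. Balakrishnan, M. Ahsanullah. Simple characterizations of Student's $t_2$-distribution. *The Statistician*, 2003.

[14] M. Pokojovy, J. M. Jobe, S. Lacoste-Julien. Lloyd's K-means clustering algorithm is Frank-Wolfe in disguise. arXiv:2607.25190.

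[15] L. Portales, E. Cazelles, E. Pauwels. On the sequential convergence of Lloyd's algorithms. arXiv:2405.20744.

[16] G. Schwartzman. Mini-batch k-means terminates within $O(d/\epsilon)$ iterations. arXiv:2304.00419.

[17] J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. *SIAM J. Math. Anal.*, 1984.

[18] C. Tang, C. Monteleoni. On Lloyd's algorithm: new theoretical insights for clustering in practice. *AISTATS*, 2016.

[19] W. van Zwet. *Convex Transformations of Random Variables*. Mathematisch Centrum, 1964.

[20] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 2011.
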